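# A mobility edge in the pseudo-gap of partially random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a ring of $N$ vertices with independent edges. Each vertex is joined with a fixed probability to each of its $k$ nearest neighbours, and with probability of order $k/N$ to every other vertex. We study the eigenvectors in the pseudo-gap next to the trivial eigenvalue, for the Laplacian and, when the first probability is less than one, for the adjacency matrix. For $\sqrt N\le k=o(N^{3/5})$ we prove that the pseudo-gap contains a mobility edge. Let $T\asymp N/k^{5/3}$. If $\alpha<1/2$, almost all of the first $T^\alpha$ modes are concentrated on one arc, of length $k^{5/3}$ up to logarithms. If $1/2<\alpha<1$, almost all of them occupy $T^{2\alpha-1+o(1)}$ such arcs. The proof couples the graph to a white noise Schrödinger operator perturbed by an infinite GOE matrix. For all $(\log N)^{C_0}\le k=o(N)$ we also determine the asymptotics of the first nontrivial eigenvalues. When moreover $k=o(N^{3/5})$, this gives a Gumbel law for the mixing rate.

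## I. Introduction

Diffusion, vibration and the approach to synchrony in a large system of coupled units are governed by the eigenvectors of a matrix attached to the graph of couplings. An eigenvector may be confined to one region of the graph or shared among many. An energy that separates the two behaviours is called a *mobility edge*. Its existence has been proved for few random graphs, one example being the Erdős–Rényi graph of logarithmic degree [1].

The small world graphs of Watts and Strogatz [2] combine a ring with random shortcuts. Numerical and effective medium studies [3,4] show that their spectrum contains a remnant of the band of the ring. A *pseudo-gap*, containing very few eigenvalues, separates this band from the trivial eigenvalue. Those few eigenvalues belong to the slowest modes of the network.

Risau-Gusman [5] studied a version with independent edges and degree proportional to $N$. From its moments he found a semicircle together with a rescaled copy of the spectrum of the ring. He proposed this as a guide to sparser graphs and their pseudo-gap, and applied it to mixing and synchronization. Meunier and O'Rourke [6] have since proved the semicircle law for Watts–Strogatz graphs of growing degree. That law does not see the pseudo-gap.

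The closest rigorous work is [7], on the ring with randomly deleted edges and no shortcuts. It finds a transition of the upper spectral edge at degree $N^{3/5}$, governed by the white noise Schrödinger operator, with Poisson statistics and localization at smaller degrees. The bottom of the spectrum of that operator was analysed in [8–10].

In this article we show that shortcuts create a second phase inside the pseudo-gap. Fluctuations of the degrees form potential wells along the ring, and the shortcuts couple every pair of wells with a strength of order $T^{-1/2}$. The $r$ deepest wells have level spacing roughly $1/r$, which suggests that they hybridize when $r$ exceeds $\sqrt T$. For $\sqrt N\le k=o(N^{3/5})$ we prove this, and we find how many wells a typical mode occupies. The mechanism is that of the Rosenzweig–Porter model [11,12]. Localization at the edge of deformed Wigner matrices was studied in [13]. Here both the levels and their coupling are produced by an unweighted graph.

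Section II defines the model and Section III states the results. Section IV reduces the graph to a continuum operator, which is analysed in Section V. Section VI gives applications and Section VII the conclusions. A comparison argument for small degrees is left to the Appendix.

## II. The model

The vertex set is $\mathbb Z/N\mathbb Z$, and $k$ is even. A pair of vertices is *short* if their cyclic distance is at most $k/2$, and *long* otherwise. Short and long pairs are joined independently, with probabilities $p_1$ and $p_2$. Throughout,
$$p_1\in(0,1]\text{ is fixed},\qquad Np_2/k\to q\in(0,\infty),\qquad (\log N)^{C_0}\le k=o(N),\tag{1}$$
where $C_0$ is a sufficiently large absolute constant. A rewiring probability $p$ corresponds to $p_1=1-p$ and $q=p$.

Let $A$ and $D$ be the adjacency and degree matrices. We study
$$H=\theta D-A,\qquad 0\le\theta\le1,$$
where $\theta$ may depend on $N$ provided it converges. This includes minus the adjacency matrix and the Laplacian. Its eigenvalues are $\lambda_0\le\lambda_1\le\cdots$, with orthonormal eigenvectors $\psi_i$.

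Put $\bar p=p_1-p_2$, $v=Np_2$ and $s_i=p_i(1-p_i)$. Define a length $\ell\asymp k^{5/3}$, an energy $\varepsilon\asymp k^{-1/3}$, and $T,\sigma$ by
$$\varepsilon=\frac{\bar pk^3}{24\ell^2}=\sqrt{\frac v\ell},\qquad T=\frac N\ell,\qquad \sigma^2=\theta^2+\frac{2(1-\theta)^2ks_1}{v}.$$
Notice that $p_2=\varepsilon^2/T$. We rescale the eigenvalues by
$$\Lambda_i=\frac{\lambda_i-E_*}{\varepsilon},\qquad E_*=\theta v-(1-\theta)\bar pk-\Sigma,\qquad \Sigma=\frac{(1-\theta)^2ks_1+(1+\theta^2)v}{\bar pk}.$$

We write "whp" for "with probability tending to one". For random quantities, $o(1)$ means convergence to zero in probability. The notation $Y\prec y$ means that whp $|Y|\le y(\log N)^C$, with $C$ absolute.

### A. The limiting operator

On a circle of length $T$, let $\xi$ be white noise and let $h=-\partial^2+\sigma\xi$. Restricting its quadratic form to functions of mean zero defines an operator $h_0$. Set
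$$\mathcal H_T=h_0+T^{-1/2}(\Gamma+\theta\zeta).$$
Here $\Gamma$ is an infinite GOE matrix, with off-diagonal variance one, in any orthonormal basis of the mean zero functions. The scalar $\zeta$ is standard Gaussian, and $\xi,\Gamma,\zeta$ are independent.

With $\Omega=(1-\partial^2)^{-3/8}$ and $T$ bounded below,
$$\|\Omega\xi\Omega\|+T^{-1/2}\|\Omega\Gamma\Omega\|=O_{\mathbb P}(\log(2+T)).\tag{2}$$
For the first term, use a partition of unity into arcs of bounded length. The Sobolev space $H^{3/4}$ is an algebra, and the local $H^{-3/4}$ norms of $\xi$ have Gaussian tails. For the second, Chevet's inequality gives $\mathbb E\|\Omega\Gamma\Omega\|\le C\|\Omega\|\|\Omega\|_{HS}\le C\sqrt T$.

Thus the operators are well defined as forms and have compact resolvent. When $T\to\infty$, whp
$$h,\ \mathcal H_T\ \ge\ -\tfrac12\partial^2-\log^5T.\tag{3}$$

### B. Known facts

Let $\sigma$ be bounded away from zero. We use two results on $-\partial^2+\sigma\xi$ with Dirichlet conditions. They follow from the case $\sigma=1$ by scaling.

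**(K1)** [8; 10, Section 2.2]. The number $n_L(\lambda)$ of eigenvalues at most $\lambda$ on $[0,L]$ is the counting function in $L$ of a renewal process with mean spacing $1/\mathcal N(\lambda)$. As $t\to\infty$,
$$\mathcal N(-t)\sim\frac{\sqrt t}{\pi}e^{-8t^{3/2}/(3\sigma^2)},\qquad \mathcal N(t)\sim\frac{\sqrt t}{\pi}.$$
Superadditivity of $\mathbb En_L$, the renewal property and Markov's inequality give
$$\mathbb En_L\le L\mathcal N,\qquad \mathbb P(n_L\ge j)\le(L\mathcal N)^j,\qquad \mathbb P(n_L<j)\le j/(L\mathcal N).\tag{4}$$

Define $a$ by $T\mathcal N(-a)=1$, so that $a\sim(\frac38\sigma^2\log T)^{2/3}$.

**(K2)** [10, Theorems 1 and 2]. As $T\to\infty$, the first eigenvalues on $[0,T]$, transformed by $x\mapsto4\sigma^{-2}\sqrt a\,(x+a)$, converge jointly to the first points of a Poisson process of intensity $e^xdx$. Each corresponding eigenfunction is, up to sign and translation, within $o(1)$ in $L^2$ of $(\sqrt a/2)^{1/2}\operatorname{sech}(\sqrt a\,x)$.

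## III. Modes in the pseudo-gap

A *patch* is an arc of at most $\ell\log^4T$ vertices, or of length at most $\log^4T$ on the circle. For $0<u<1$, let $\mathcal P_u(\psi)$ be the least number of patches whose union carries at least a fraction $u$ of $\|\psi\|^2$.

**Theorem 1.** *Assume (1), $\sqrt N\le k=o(N^{3/5})$ and $\liminf\sigma>0$. Fix $\alpha,u\in(0,1)$. Put $r=\lceil T^\alpha\rceil$, and choose $I$ uniformly in $\{1,\dots,r\}$, independently of the graph. Then $\Lambda_r/a\to-(1-\alpha)^{2/3}$ in probability. Moreover:*

*(a) If $\alpha<1/2$, then $\mathcal P_u(\psi_I)=1$ whp.*

*(b) If $\alpha>1/2$, then $\log\mathcal P_u(\psi_I)/\log T\to2\alpha-1$ in probability.*

The mobility edge therefore lies at rank $T^{1/2+o(1)}$ and at energy $E_*-(2^{-2/3}+o(1))a\varepsilon$. Beyond it, typical modes of the pseudo-gap spread over many patches, yet occupy a vanishing fraction of the ring. For fixed $\theta$, the condition on $\sigma$ excludes only the adjacency matrix with $p_1=1$.

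The next theorem is the counterpart, with shortcuts, of the transition in [7]. It does not require $k\ge\sqrt N$.

**Theorem 2.** *Assume (1).*

*(a) If $T\to0$, then for fixed $j\ge1$ both $T^2\Lambda_{2j-1}$ and $T^2\Lambda_{2j}$ tend to $(2\pi j)^2$ in probability. Their eigenvectors are within $o(1)$ of the span of $\cos(2\pi jx/N)$ and $\sin(2\pi jx/N)$.*

*(b) If $T\to T_0\in(0,\infty)$, then $\Lambda_1,\Lambda_2,\dots$ converge jointly in law to the eigenvalues of $\mathcal H_{T_0}$, with the limiting values of $\sigma$ and $\theta$.*

*(c) If $T\to\infty$ and $\liminf\sigma>0$, the numbers*
$$\frac{4\sqrt a}{\sigma^2}\Big(\Lambda_i+a+\frac1{2\sqrt a}\Big),\qquad i\ge1,$$
*converge jointly in law to the ordered points of a Poisson process of intensity $e^xdx$. For some random vertex $x_0$, the vector $\psi_1$ is within $o(1)$ of $\pm(\sqrt a/2\ell)^{1/2}\operatorname{sech}(\sqrt a\,|x-x_0|/\ell)$, with cyclic distance.*

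## IV. Spectrum of the graph

### A. The circulant part

Let $A_0$ be the adjacency matrix of the short pairs and $J$ the matrix of ones. Then
$$H=\theta v-(1-\theta)(\bar pk-p_2)+K+W,\qquad K=\bar p(k-A_0)-p_2J,\qquad W=\sum_ew_eB_e.$$
Here $w_e$ is the centred indicator of $e=\{x,y\}$, with variance $s_e$. In terms of matrix units, $B_e=\theta(E_{xx}+E_{yy})-E_{xy}-E_{yx}$.

At frequency $\omega\in[-\pi,\pi]$, the eigenvalue of $K$ is $\kappa(\omega)=2\bar p\sum_{m=1}^{k/2}(1-\cos m\omega)$, except that $\kappa(0)=-v$. For $\omega\ne0$,
$$\kappa\asymp k\min(1,k^2\omega^2),\qquad \frac\kappa\varepsilon=(\ell\omega)^2\big(1+O(k^{-1}+k^2\omega^2)\big),\qquad |\kappa-\bar pk|\le\frac C{|\omega|}.\tag{5}$$
Let $P$ project onto the frequencies $0<|\omega|\le1/k$. Put $Q=1-P$ and $R=QK^{-1}$, so that $\|R\|\le C/k$.

For a matrix $Y$, write $|Y|$ for the largest norm of a row. Thus $|P|\le k^{-1/2}$.

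**Lemma 3.** *For deterministic matrices $Y,Y'$ with at most $N$ columns, and a deterministic vector $f$,*
$$\|Y^TWY'\|\prec\sqrt k\,\big(|Y|\|Y'\|+\|Y\||Y'|\big),\qquad \|Y^TWf\|\prec\sqrt k\,|Y|\|f\|.$$
*The exceptional probability is $O(N^{-10})$. The same holds for any uniformly bounded symmetric $B_e$ supported on the endpoints of $e$, and any independent centred weights, bounded by one or Gaussian, whose variances at each vertex sum to $O(k)$.*

*Proof.* The matrix $Z_e=Y^TB_eY'$ satisfies $\|Z_e\|\le C|Y||Y'|$ and
$$Z_eZ_e^T\le C|Y'|^2\,Y^T(E_{xx}+E_{yy})Y.$$
The analogous bound holds for $Z_e^TZ_e$. Sum over $e$ and apply the matrix Bernstein or Gaussian series inequality [14]. For a vector $f$, both variance parameters are at most $\sum_es_e\|Z_e\|^2\le Ck|Y|^2\|f\|^2$. ∎

In particular, $\|W\|\prec\sqrt k$.

### B. Second order calculation

Put $\hat H=(H-E_*)/\varepsilon$, $\hat K=K/\varepsilon$ and $\hat W=W/\varepsilon$. Let $X=P(\hat K+\hat W)P$, acting on the range of $P$.

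**Lemma 4.** *Let $0\le b\prec1$. There are matrices $Z$ and $\mathcal E=c_N\hat KP+\mathcal E'$, with*
$$c_N=O(1/k),\qquad \|\mathcal E'\|\prec k^{-1/6}+\varepsilon/T,\qquad \|Z-P\|\prec k^{-1/2},$$
*for which the following holds whp. If $X+b+\mathcal E>0$, then $\hat H+b$ has exactly one negative eigenvalue, and*
$$(\hat H+b)^{-1}=Z(X+b+\mathcal E)^{-1}Z^T+O(\varepsilon/k).$$

*Proof.* We have $\varepsilon(\hat H+b)=K+W+\Sigma+\varepsilon b+O(p_2)$. Its $Q$ block differs from $QKQ$ by a matrix of norm $\prec\sqrt k$. That block therefore has exactly one negative eigenvalue, and its inverse differs from $R$ by $\prec k^{-3/2}$.

The Schur complement is thus
$$\varepsilon(X+b)+\Sigma-PWRWP,$$
up to an error $\prec k^{-1/2}+p_2$. By block inversion, it remains to show that
$$\|PWRWP-\Sigma P+c_NKP\|\prec k^{-1/2}+p_2.\tag{6}$$

The mean of $WRW$ is $\sum_es_eB_eRB_e$. By (5) and Fourier inversion, the entries of $R-1/(\bar pk)$ are $O(k^{-2}\log k)$. Replacing $R$ by the scalar $1/(\bar pk)$ therefore changes the mean by $O(k^{-1}\log k)$.

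If $S$ is the matrix of variances, then
$$\sum_es_eB_e^2=(1+\theta^2)\big(ks_1+v+O(kp_2)\big)-2\theta S.$$
On the range of $P$ we have $S=(s_1-s_2)(k-K/\bar p)-s_2$. This proves (6) for the mean.

For the fluctuation, let $W'$ be an independent copy of $W$. Lemma 3 bounds both $\sum_e(w_e^2-s_e)B_eRB_e$ and $\sum_ew_ew'_eB_eRB_e$ by $\prec k^{-1/2}$.

The decoupling theorem [15] states that the tail of the norm of a sum $\sum_{e\ne e'}w_ew_{e'}M_{ee'}$ is bounded, up to absolute constants, by that of $\sum_{e\ne e'}w_ew'_{e'}M_{ee'}$. It therefore suffices to bound $PWRW'P$. Lemma 3 gives $\|RW'P\|\prec k^{-1/2}$ and, row by row, $|RW'P|\prec k^{-1}$. Applying it again, conditionally on $W'$, gives $\|PWRW'P\|\prec k^{-1/2}$. ∎

*Proof of Theorem 2(a).* In the Fourier basis the entries of $\hat W$ have variance $O(1/T)$. By (5),
$$\mathbb E\|\hat K^{-1/2}P\hat WP\hat K^{-1/2}\|_{HS}^2\le CT^{-1}(\operatorname{tr}P\hat K^{-1})^2\le CT^3.$$
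Also $\varepsilon/(kT^2)\asymp k^2/N^2\to0$. Lemma 4 with $b=0$ gives $\|T^{-2}\hat H^{-1}-(T^2\hat K)^{-1}P\|\to0$. The claims follow from (5) and continuity of isolated spectral subspaces. ∎

### C. Continuum limit

Embed $\mathbb R^N$ isometrically in $L^2$ of the circle by matching Fourier modes. On the range of $P$, a function $f$ corresponds to the vector $\ell^{-1/2}f(x/\ell)$. It differs from the associated step function by $O(\|f\|/k)$. Thus, for vectors close to that range, masses on arcs can be computed in either picture.

Resolvents defined on subspaces are extended by zero. Let $X^G$ and $W^G$ be obtained by replacing each $w_e$ by a Gaussian of the same variance.

**Proposition 5.** *Let $T$ be bounded below, and let $b=(\log N)^{C_1}$ with $C_1$ large and absolute. In each of the following pairs, suitably coupled, the resolvents at $-b$ differ in norm by $\prec k^{-1/6}$:*

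*(i) $\hat H$ and $X$;*

*(ii) $X^G$ and $\mathcal H_T$;*

*(iii) $X$ and $X^G$, provided $k\ge\sqrt N$.*

*Proof.* Let $U=(\hat K+b)^{-1/2}P$, with rows $u_x$. By (5),
$$\|U\|\le b^{-1/2},\qquad |U|^2\le C/\ell,\qquad \|u_x-u_y\|^2\le C|x-y|/\ell^2.\tag{7}$$
Shifting the rows by $m$ places changes $U$ by at most $Cm/\ell$ in norm.

For $C_1$ large, Lemma 3 gives $\|U\hat WU\|\le1/4$ whp, and likewise for $W^G$. Then
$$(X+b)^{-1}=U(1+U\hat WU)^{-1}U,\tag{8}$$
which is a Lipschitz function of $U$ and $U\hat WU$. Lemma 4 now gives (i).

(ii) For a short pair $e=\{x,x+m\}$, $1\le m\le k/2$, replace $UB_eU$ by $2(\theta-1)u_xu_x^T$. By (7) and the shift bound, the resulting Gaussian error has matrix variance $O(k^2/\ell^2)$. Its norm is $\prec k/\ell\asymp\varepsilon k^{-1/3}$. The short pairs have become a diagonal matrix with independent entries of variance $2(1-\theta)^2ks_1$.

Complete the Gaussians of the long pairs to an $N\times N$ GOE matrix $\Gamma_N$, using new independent variables, and replace $s_2$ by $p_2$. By Lemma 3 this changes $UW^GU$ by $\prec\varepsilon\sqrt{p_2}\le C\varepsilon k^{-1/3}$. The long pairs have become
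$$\sqrt{p_2}\,\big(\theta\operatorname{diag}(\text{row sums of }\Gamma_N)-\Gamma_N\big).$$
The row sums are independent of $P\Gamma_NP$ and have covariance $N+J$. They can be written as independent Gaussians of variance $N$, plus a common standard Gaussian $\zeta$.

After division by $\varepsilon$, the noise on the range of $P$ is therefore
$$P\big(\sigma\sqrt\ell\operatorname{diag}(g_x)+T^{-1/2}(\Gamma+\theta\zeta)\big)P,$$
with independent standard Gaussians $g_x$. Riemann sums over the $N$ vertices are exact for products of four modes in this range. Hence the first term has exactly the law of $\sigma P\xi P$.

Finally, put $U_\infty=(-\partial^2+b)^{-1/2}$ on mean zero functions. By (5),
$$\|\Omega^{-1}(U-U_\infty)\|\le C(\ell/k)^{-1/4}\le Ck^{-1/6}.$$
Equations (2) and (8) finish (ii).

(iii) Divide the ring into boxes of between $k$ and $2k$ vertices. Let $\bar U$ be $U$ with its rows averaged in each box. Then $|U-\bar U|\le C\sqrt k/\ell$ and $\|U-\bar U\|\le Ck/\ell$. By Lemma 3, replacing $UWU$ by $\bar U^TW\bar U$ costs $\prec\varepsilon k^{-1/3}$. The same holds for $W^G$.

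Classify the pairs $e$ by their two boxes and by being short or long. The matrix $Z_c=\bar U^TB_e\bar U$ depends only on the class $c$.

Sakhanenko's theorem [16] implies that a sum of independent centred variables bounded by one, of total variance $V$, can be coupled to the corresponding Gaussian sum so that their difference $\Delta$ satisfies $\mathbb Ee^{c_0|\Delta|}\le1+\sqrt V$, with $c_0>0$ absolute. Apply this independently in every class. The differences $\Delta_c$ are independent and centred, and $\max_c|\Delta_c|$ has $L^2$ norm $O(\log N)$. Moreover,
$$\Big\|\sum_cZ_c^2\Big\|\le C|\bar U|^2\,\frac Nk\,\frac{\|\bar U\|^2}{k}\le\frac{CT}{k^2}.$$
Symmetrization and the Rademacher series inequality [14] give $\|\sum_c\Delta_cZ_c\|\prec\sqrt T/k$. Since $k\ge\sqrt N$ implies $T\le Ck^{1/3}$, this is $\prec\varepsilon k^{-1/2}$. ∎

*Proof of Theorem 2(b).* Here $k\asymp N^{3/5}$, so all three comparisons apply. By Lemma 4, the positive eigenvalues of $(\hat H+b)^{-1}$ are $(\Lambda_i+b)^{-1}$, $i\ge1$. Thus each fixed $\Lambda_i$ is within $o(1)$ of the corresponding eigenvalue of $\mathcal H_T$. After rescaling to the unit circle, (2) shows that the latter is continuous in $T,\sigma,\theta$. ∎

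## V. Spectrum of the limiting operator

In this section $T\to\infty$ and $\liminf\sigma>0$. Fix $0\le\alpha<1$ and a sufficiently small $\eta>0$. Define
$$r=\lceil T^\alpha\rceil,\qquad T\mathcal N(-t)=r\log T,\qquad \delta=T^\eta\max(T^{-1/2},r/T).$$
By (K1), $t\sim(1-\alpha)^{2/3}a$, and $\mathcal N(-t+C)=rT^{-1+o(1)}$ for fixed $C$.

Let $\mu_1\le\mu_2\le\cdots$ and $\phi_j$ be the eigenvalues and eigenfunctions of $h_0$. For $E\in\mathcal I=[-2\log^5T,-t+3]$, put $S(E)=\{j:|\mu_j-E|<\delta\}$ and
$$s(E)=\frac1T\sum_{j\notin S(E)}\frac1{\mu_j-E},\qquad \rho(E)=\frac1T\sum_{j\notin S(E)}\frac1{(\mu_j-E)^2}.$$

### A. The wells

**Lemma 6.** *Whp the following hold, uniformly in $E\in\mathcal I$.*

*(i) $\mu_{3r}\le-t$. Every interval $F\subset(-\infty,-t+4]$ contains at most $T^{o(1)}(1+r|F|)$ of the $\mu_j$.*

*(ii) Every unit vector in $\operatorname{span}\{\phi_j:j\in S(E)\}$ is within $o(1)$ of a function supported on $T^{o(1)}(1+r\delta)$ patches.*

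*(iii) If $0<\alpha<1/2$, then for all but $o(r)$ indices $j\le r$ we have $S(\mu_j)=\{j\}$, and $\phi_j$ is within $o(1)$ of a function supported on one patch.*

*(iv) $s(E)=o(1)$ and $\rho(E)=o(1)$.*

*(v) If $\alpha=0$, then (K2) holds for $h_0$. For fixed $j$, we have $S(\mu_j)=\{j\}$ and $s(\mu_j)=(1+o(1))/(2\sqrt a)$.*

*Proof.* **Cutting the circle.** Cover the circle by half-overlapping arcs of length comparable to a large constant. Call an arc *deep* if its Dirichlet ground energy is at most $-t+8$. By the IMS localization formula, functions vanishing on all deep arcs have Rayleigh quotient at least $-t+7$.

Let $\chi(x)=e^{d(x)/2}-1$, where $d(x)$ is the distance to the deep arcs. If $\phi$ is a unit eigenfunction of $h$ with eigenvalue $\mu\le-t+6$, then
$$\|\chi\phi\|^2\le\langle\chi\phi,(h-\mu)\chi\phi\rangle=\|\chi'\phi\|^2\le\tfrac14\|(\chi+1)\phi\|^2.$$
Hence $\|\chi\phi\|\le1$. This Agmon estimate remains true if Dirichlet conditions are imposed at some points. The same identity for a local cutoff, together with (3), gives exponential decay of $\phi'$ as well, up to a power of $\log T$.

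By (4) and a union bound, whp every arc of length $3\log^3T$ has at most $C_\alpha$ Dirichlet eigenvalues below $-t+8$. It thus contains a bounded number of deep arcs. We may therefore choose cut points from a fixed grid of mesh about one, with successive distances between $\log^3T$ and $3\log^3T$, all at distance at least $c\log^3T$ from the deep arcs. Whp the origin can be taken as one of them.

Let $h_D$ be $h$ with Dirichlet conditions at the cuts. Each of its pieces lies in a patch. Consider $h$, $h_D$, and the operator cut only at the origin. Each has at most $T$ eigenvalues below $-t+6$. After a smooth cutoff near the cuts, the corresponding eigenfunctions of any one operator solve the eigenvalue equations of the others with error $O(T^{-100})$. Consequently their ordered eigenvalues below $-t+5$ agree to within $T^{-10}$. Their spectral subspaces agree to the same precision, after enlarging the energy interval by $T^{-10}$.

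**Counting levels.** On a fixed arc of length $L\le3\log^3T$, separate the average of $\xi$ from the rest of the noise. Each Dirichlet eigenvalue then has the form $Y+\sigma L^{-1/2}Z$, where $Z$ is standard Gaussian and independent of $Y$.

The Gaussian density $\varphi$ and distribution function $\Phi$ satisfy $\varphi\le C(\log T)\Phi+T^{-10}$. By (4), each eigenvalue therefore has density at most $rT^{-1+o(1)}$ below $-t+6$.

The arcs that can occur as pieces form $T^{o(1)}$ families of disjoint arcs. The operators within one family are independent. Chernoff's bound, applied to energy intervals of length $1/r$, proves the counting bound in (i) for $h_D$. Interlacing transfers it to $h_0$. The bound on $\mu_{3r}$ follows from (4) and interlacing.

Now let $\alpha<1/2$. The expected number of pairs of levels below $-t+6$, on disjoint possible pieces and within $\delta\log^2T$ of each other, is at most $r^2\delta T^{o(1)}=o(r)$. The probability that some possible piece has two such levels is at most $r^2T^{-1+o(1)}=o(1)$. Thus all but $o(r)$ levels of $h_D$ below $-t+5$ are separated from the others by $\delta\log^2T$.

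**The mean zero condition.** Let $\mathbf1$ be the normalized constant function, and let $\Pi$ be the spectral projection of $h$ below $-t+5$. The comparison with $h_D$ gives
$$\nu^2:=\|\Pi\mathbf1\|^2\le rT^{-1+o(1)}.$$
For a unit $f$ in the range of $\Pi$, both $\langle f,\mathbf1\rangle$ and $\langle hf,\mathbf1\rangle$ are at most $\nu T^{o(1)}$ in modulus. Also $\langle\mathbf1,h\mathbf1\rangle=o(1)$. Subtracting the mean of $f$ therefore changes its Rayleigh quotient by at most $\nu^2T^{o(1)}$. By the min–max principle, the ordered eigenvalues of $h$ and $h_0$ below $-t+4$ differ by at most $\nu^2T^{o(1)}=o(\delta)$.

Take $f$ as in (ii). Then $(h-E)f=f_1+c\mathbf1$ for some scalar $c$, with $\|f_1\|\le\delta$. Put $R_E=(1-\Pi)(h-E)^{-1}$. We have $\|R_E\|\le1$, and Jensen's inequality gives $\langle\mathbf1,R_E\mathbf1\rangle\ge T^{-o(1)}$. Since
$$0=\langle\mathbf1,f\rangle=\langle\Pi\mathbf1,f\rangle+\langle\mathbf1,R_Ef_1\rangle+c\langle\mathbf1,R_E\mathbf1\rangle,$$
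we get $|c|\le T^{o(1)}(\nu+\delta)$. It follows that
$$\|(1-\Pi)f\|=o(1),\qquad \|(h-E)\Pi f\|\le\delta+|c|\nu\le2\delta.$$
So $f$ is within $o(1)$ of the spectral subspace of $h_D$ for $[E-2\delta\log T,E+2\delta\log T]$. With the preceding counts and (K2), this proves (ii), (iii), and all of (v) except the value of $s(\mu_j)$.

**The sums.** By (i), levels within distance one of $E$ contribute at most $T^{-1+o(1)}(\delta^{-1}+r)$ to $|s(E)|$. They contribute at most $T^{-1+o(1)}(\delta^{-2}+r/\delta)$ to $\rho(E)$. Both are bounded by negative powers of $T$.

The expected number of $\mu_j\le\lambda$ is at most $T\mathcal N(\lambda)+1$. Hence only $o(T/a)$ levels lie below $-a^{3/4}$. For $x\asymp a$, put
$$\Theta_x=T^{-1}\sum_{\mu_j>-a^{3/4}}(\mu_j+x)^{-1}.$$
Then
$$\mathbb E\Theta_x\le\int_{-a^{3/4}}^\infty\frac{\mathcal N(\lambda)+T^{-1}}{(\lambda+x)^2}\,d\lambda=\frac{1+o(1)}{2\sqrt x}.\tag{9}$$
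Taking $x=t-3$ proves (iv).

For (v), extend $y\mapsto(y+a)^{-1}$ to the left of $-a^{3/4}$ by its tangent line. The result $F$ is convex. Jensen's inequality in the basis of complex exponentials gives
$$\frac1T\operatorname{tr}F(h_0)\ge\frac1T\sum_{j\ne0}F\big((2\pi j/T)^2+o(1)\big)=\frac{1-o(1)}{2\sqrt a}.$$
The levels below $-a^{3/4}$ contribute $o(1/a)$. Together with (9), this forces $2\sqrt a\,\Theta_a\to1$ in probability. Since $\mu_j=-a+o(1)$, (v) follows. ∎

### B. Coupling between the wells

Let $Y$ be the compression of $h_0+T^{-1/2}\Gamma$ to $\phi_1,\dots,\phi_n$, and let $y_1\le y_2\le\cdots$ be its eigenvalues. Given $\xi$, it is $\operatorname{diag}(\mu_j)$ plus $T^{-1/2}$ times a GOE matrix.

By (2), $\Gamma$ is form compact relative to $h_0$, so the compressions converge in norm resolvent sense as $n\to\infty$. The bounds below are independent of $n$. We take $n$ so large that the truncation errors, in the resolvent and in $s(E)$, are whp below $N^{-1}$.

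The next proof uses the characteristic flow, as in [12], but at a real energy.

**Lemma 7.** *Condition on a $\xi$ satisfying Lemma 6. Fix $E\in\mathcal I$, and put $S=S(E)$ and $g=\delta T^{-\eta/4}$. With probability $1-O(T^{-10})$ there is an $E'$ with $|E'-E+s(E)|\le T^{-1/2}$ such that:*

*(i) The minor $Y^S$, obtained by deleting the indices in $S$, has no eigenvalue in $(E'-g,E'+g)$. Its number of eigenvalues below $E'$ is $\#\{j:\mu_j\le E-\delta\}$.*

*(ii) If $|y-E'|\le g/2$, $\|f\|=1$ and $\|(Y-y)f\|\le T^{-1/2+\eta/2}$, then $f$ is within $o(1)$ of $\operatorname{span}\{\phi_j:j\in S\}$.*

*(iii) If $E=\mu_j$ and $S=\{j\}$, then $|y_j-E'|\le T^{-1/2}\log^3T$.*

*Proof.* Generate the GOE part of the minor by a symmetric matrix Brownian motion $\Gamma_\tau$, $0\le\tau\le1$. Define
$$G_\tau=(Y^S_\tau-E_\tau)^{-1},\qquad E_0=E,\qquad dE_\tau=-T^{-1}\operatorname{tr}G_\tau\,d\tau.$$
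Itô's formula gives
$$dG=-T^{-1/2}G\,d\Gamma\,G+T^{-1}G^3\,d\tau.$$

For an even integer $d$, the drift of $\operatorname{tr}G^d$ is $T^{-1}$ times a linear combination of $\operatorname{tr}G^{d+2}$ and of the products $\operatorname{tr}G^i\operatorname{tr}G^{d+2-i}$, $2\le i\le d$. By Hölder's inequality, $\log\operatorname{tr}G^d$ has drift at most $C_dT^{-1}\operatorname{tr}G^2$. Its quadratic variation has rate at most $2d^2\|G\|^2/T$.

Fix an even $d\ge4/\eta$, and stop when either $\operatorname{tr}G^2$ or $\operatorname{tr}G^d$ doubles. Until then,
$$T^{-1}\operatorname{tr}G^2\le2\rho(E)=o(1),\qquad \|G\|\le\big(2T\rho(E)\delta^{2-d}\big)^{1/d}\le1/g.$$
Since $g\ge T^{-1/2+3\eta/4}$, the exponential martingale inequality shows that stopping occurs with probability $O(T^{-10})$.

Before stopping, $T^{-1}\operatorname{tr}G$ has drift at most $1/(Tg)$ in modulus, and quadratic variation at most $1/(Tg)^2$. It therefore stays within $T^{-1/2}$ of $s(E)$, with the same exceptional probability. Set $E'=E_1$. No eigenvalue crosses $E_\tau$, which proves (i).

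Let $T^{-1/2}\Gamma'$ be the off-diagonal block of $Y$. It is independent of $G_1$. Chevet's inequality and Gaussian concentration give
$$\|T^{-1/2}G_1\Gamma'\|\le C\Big(\sqrt{\rho(E)}+\frac{\sqrt{|S|}+\log T}{g\sqrt T}\Big)=o(1),$$
where we used Lemma 6(i). For $f$ as in (ii), its component outside $S$ is
$$f_{S^c}=(Y^S-y)^{-1}\big([(Y-y)f]_{S^c}-T^{-1/2}\Gamma'f_S\big).$$
Since $\|(Y^S-y)^{-1}G_1^{-1}\|\le2$, its norm is $o(1)$.

In case (iii), the eigenvalues of $Y$ in $(E'-g,E'+g)$ are the zeros of
$$\mu_j+T^{-1/2}\Gamma_{jj}-y-T^{-1}\Gamma'^T(Y^S-y)^{-1}\Gamma'.$$
This function has derivative at most $-1$. At $y=E'$, its quadratic term equals $T^{-1}\operatorname{tr}G_1+O(T^{-1/2}\log^2T)$, by Gaussian concentration. Its value there is thus $O(T^{-1/2}\log^2T)$. It has exactly one zero in the interval, at the claimed distance from $E'$. The minor has $j-1$ eigenvalues below this zero, so the zero is $y_j$. ∎

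### C. The mobility edge

*Proof of Theorem 1.* Apply Lemma 7 simultaneously on a grid of mesh $T^{-3}$ in $\mathcal I$, at $E=-t\pm1$, and at every $\mu_j$ with $j\le r$.

**Energies.** Taking $E=-t+1$ gives $y_{3r}\le-t+2$, by interlacing. By (K1) and (4), only $o(r)$ of the $\mu_j$ lie below $-t-1/2$. Taking $E=-t-1$ then gives $y_r\ge-t-2$.

We now return to the graph. Since $k\ge\sqrt N$, we have $T\le Ck^{1/3}$, and any quantity $\prec k^{-1/6}$ is at most $T^{-1/2+o(1)}$. Proposition 5 therefore gives, simultaneously for $i\le r$, unit vectors $f_i$ with
$$|\Lambda_i-y_i|+\|(Y-y_i)f_i\|\le T^{-1/2+o(1)},\qquad \|f_i-\psi_i\|=o(1).\tag{10}$$
Indeed, the eigenvalue bound is Weyl's inequality for the resolvents. For $f_i$, normalize $(Y+T^{-1/2}\theta\zeta+b)^{-1}\psi_i$. In particular $\Lambda_r=-t+O(1)$, which proves the first assertion.

**Localized modes.** Let $\alpha<1/2$, and let $j$ be one of the indices in Lemma 6(iii). Lemma 7(iii), followed by Lemma 7(ii), shows that $f_j$ is within $o(1)$ of $\pm\phi_j$. This proves (a).

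**Upper bound in (b).** Let $\alpha>1/2$. Between neighbouring grid points, $E-s(E)$ changes by at most $T^{o(1)}/(T\delta)=o(g)$, by Lemma 6(i) and (iv). Also $s(E)=o(1)$. Thus every $y_i$, $i\le r$, lies within $g/2$ of the $E'$ of some grid point.

Lemmas 7(ii) and 6(ii) now give
$$\mathcal P_u(\psi_i)\le T^{o(1)}(1+r\delta)=T^{2\alpha-1+\eta+o(1)}.$$

**Lower bound in (b).** Divide the circle into equal cells of length about $\log^{-4}T$. By (3) and (10), $\|f_i'\|^2\le C\log^5T$. Thus $f_i$ is within $o(1)$ of its cellwise average.

Put $m=\lceil T^{2\alpha-1-\eta}\rceil$ and $m'=\lceil T^{2\alpha-1-2\eta}\rceil$. Condition on $\xi$, and fix $i\le r$ and a set of $m'$ cells. Project their indicators onto $\operatorname{span}\{\phi_1,\dots,\phi_n\}$, and let $\mathcal S$ be the span of the projections. The norm of $f_i$ on these cells is at most $\|\Pi_{\mathcal S}f_i\|+o(1)$.

Let the columns of $V$ be the eigenvectors numbered $i,\dots,i+m-1$ of the compression of $Y$ to $\mathcal S^\perp$. Their eigenvalues lie in $[y_i,y_{i+2m}]$. Given that compression, $B=\sqrt T\,V^TY|_{\mathcal S}$ is a deterministic matrix plus a matrix of independent standard Gaussians.

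For a fixed unit $z\in\mathcal S$,
$$z^T(B^TB)^{-1}z=\operatorname{dist}\big(Bz,B(z^\perp)\big)^{-2}.$$
The squared distance stochastically dominates a chi-squared variable with $m-m'$ degrees of freedom. The expression is thus at most $2/m$, except with probability $e^{-cm}$.

Take a union bound over a $1/4$-net of at most $9^{m'}$ points, over the at most $T^{2m'}$ sets of cells, and over $i$. Whp all these matrices $B$ have least singular value at least $\sqrt m/2$. Applying $V^T$ to $(Y-y_i)f_i$ then gives
$$\|\Pi_{\mathcal S}f_i\|\le2\sqrt{T/m}\,\big(y_{i+2m}-y_i+T^{-1/2+o(1)}\big).\tag{11}$$

Finally,
$$\sum_{i\le r}(y_{i+2m}-y_i)\le2m(y_{3r}-y_1)\le Cm\log^5T.$$
For all but $o(r)$ indices, therefore, $y_{i+2m}-y_i\le m\log^6T/r$. Since $\sqrt{Tm}/r\asymp T^{-\eta/2}$, the right side of (11) tends to zero for these indices.

So no set of $m'$ cells carries a fraction $u$ of their mass. Hence $\mathcal P_u(\psi_i)\ge T^{2\alpha-1-2\eta-o(1)}$. Letting $\eta\downarrow0$ completes the proof. ∎

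### D. The slowest modes

*Proof of Theorem 2(c).* Take $\alpha=0$. Lemmas 6(v) and 7 give, for fixed $j$,
$$y_j=\mu_j-\frac{1+o(1)}{2\sqrt a},$$
with eigenvector within $o(1)$ of $\pm\phi_j$. By (K2), the assertions hold for $\mathcal H_T$. Proposition 5 transfers them to the graph when $k\ge\sqrt N$. The Appendix does so in the whole range (1). ∎

## VI. Some applications

### A. Mixing rate

The mixing rate $\mu$ is the largest modulus of a nontrivial eigenvalue of $D^{-1}A$. Put $\bar k=\bar pk+v$ and choose $\theta=\bar pk/\bar k$. Then $E_*=-\Sigma$, and $\sigma$ is bounded away from zero.

**Corollary 8.** *Assume (1) and $k=o(N^{3/5})$. With this choice of $\theta$,*
$$\mu=\theta+\frac\Sigma{\bar k}+\frac\varepsilon{\bar k}\Big(a+\frac1{2\sqrt a}+\frac{\sigma^2}{4\sqrt a}\,\mathcal G_N\Big),\qquad \mathbb P(\mathcal G_N\le x)\to e^{-e^{-x}}.$$

*Proof.* We have $D^{-1/2}HD^{-1/2}=\theta-D^{-1/2}AD^{-1/2}$ and $\|D/\bar k-1\|\prec k^{-1/2}$. Since $\lambda_1=O(1)$ whp, the min–max principle shows that the second largest eigenvalue $\mu'$ of $D^{-1}A$ satisfies
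$$|\bar k(\theta-\mu')-\lambda_1|\prec k^{-1/2}.$$
This error is $o(\varepsilon/\sqrt a)$. For large $k$ we have $A_0\ge-k/2$, so the negative eigenvalues of $D^{-1}A$ have modulus at most $\theta/2+o(1)$. Thus $\mu=\mu'$ whp, and Theorem 2(c) applies. ∎

The leading term $\theta$ agrees with the sparse limit of the formula in [5]. The correction of order $k^2/N^2$ in that formula is here smaller than the fluctuations.

### B. Synchronization

In the master stability formalism [17], perturbations of a synchronous state decouple along the Laplacian eigenvectors. When the stable values of the coupling form an interval, $\psi_1$ is the first mode to become unstable as the coupling is lowered. Theorem 2 with $\theta=1$ gives its shape under (1). For $k\gg N^{3/5}$ it is a sinusoid around the ring. For $k\ll N^{3/5}$ it is a single bump of width of order $k^{5/3}(\log T)^{-1/3}$.

## VII. Conclusions

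The plane waves of the dense model describe the slowest modes as long as $k\gg N^{3/5}$. For smaller degrees satisfying (1), and $\liminf\sigma>0$, the slowest mode is bound in a well created by the random edges. When also $k\ge\sqrt N$, we have shown that the shortcuts leave almost all of the first $T^\alpha$ modes in single wells for $\alpha<1/2$. For $1/2<\alpha<1$ they spread almost all of them over $T^{2\alpha-1+o(1)}$ patches.

We have not proved the mobility edge for $k<\sqrt N$. There the error $k^{-1/6}$ of our reduction becomes larger than the coupling $T^{-1/2}$ between wells. Sequential rewiring and higher dimensional substrates are also not covered.

## Appendix

We transfer Theorem 2(c) from $\mathcal H_T$ to the graph, using Lindeberg's method in the interpolating form of [18].

Let $M=k^{1/10}$, and let $P'$ project onto $0<\ell|\omega|\le M$. By (5), $\|U-UP'\|\le C/M$ and $|U-UP'|^2\le C/(\ell M)$. By Lemma 3 and (8), compressing $X$ or $X^G$ to the range of $P'$ changes its resolvent by $\prec k^{-1/20}$.

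The relevant gaps are of order $a^{-1/2}$ in probability, and $a\le\log N$. For large $C_0$, the conclusions are therefore stable under these errors and those of Proposition 5(i) and (ii). It suffices to compare the two compressions.

Write either compression as $X'=X'_0+\sum_ew_eY_e$, where $Y_e=P'B_eP'/\varepsilon$. As in Lemma 3,
$$\max_e\|Y_e\|\le CMk^{-4/3},\qquad \Big\|\sum_es_eY_e^2\Big\|\le CM.\tag{12}$$

Let $F_j$ be the sum of its $j$ lowest eigenvalues. Let $\chi_x$ be the normalized $P'$-projection of the profile in Theorem 2(c), centred at $x$, and put
$$F_*=\min_x\lambda_{\min}(X'-a^{-1}\chi_x\chi_x^T).$$
Suppose the first gap is much larger than $1/a$, and let $\psi$ be the lowest eigenvector. First order perturbation theory gives
$$a(F_1-F_*)=\max_x\langle\chi_x,\psi\rangle^2+o(1).$$
It is thus enough to compare the joint laws of $F_1,\dots,F_j,F_*$ at precision $o(1/a)$, for fixed $j$.

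Each of these is the lowest eigenvalue of a matrix $\mathsf X=\mathsf X_0+\sum_ew_e\mathsf Y_e$ of dimension $N^{O(1)}$. For $F_*$, use the direct sum over $x$. For $F_j$, use the operator induced on the $j$th exterior power. The bounds (12) persist, with constants depending on $j$, because the square of a sum of $j$ commuting symmetric matrices is at most $j$ times the sum of their squares.

Replace each lowest eigenvalue by $-\beta^{-1}\log Z$, where $Z=\operatorname{tr}e^{-\beta\mathsf X}$ and $\beta=\log^4N$. The error is $O(\log^{-3}N)$.

Stahl's theorem [19] states that, for Hermitian $A$ and $B$, the function $w\mapsto\operatorname{tr}e^{A-wB}$ is the Laplace transform of a positive measure supported in the convex hull of the spectrum of $B$. For derivatives in $w_e$, it gives
$$|Z'|\le\beta\|\mathsf Y_e\|Z,\qquad (Z')^2\le ZZ'',\qquad |Z'''|\le\beta\|\mathsf Y_e\|Z''.$$
In particular, changing $w_e$ by $w$ changes $Z''/Z$ by a factor at most $e^{|w|}$, for large $N$. Duhamel's formula gives $Z''\le\beta^2\operatorname{tr}(\mathsf Y_e^2e^{-\beta\mathsf X})$. Hence, for every value of the weights,
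$$\sum_es_e\,\partial_e^2Z/Z\le C\beta^2M.\tag{13}$$

Let $\Psi$ be a test function of the smoothed eigenvalues, with first three derivatives bounded by fixed powers of $\log N$. The preceding inequalities imply
$$|\partial_e^3\Psi|\le(\log N)^CMk^{-4/3}\sum\partial_e^2Z/Z,$$
where the sum is over the finitely many partition functions.

Give each weight, independently, its original law with probability $\tau$ and its Gaussian law otherwise. The derivative of $\mathbb E\Psi$ in $\tau$ is the sum over $e$ of the differences produced by these two laws. Their first two moments agree, and both satisfy $\mathbb E|w_e|^3e^{|w_e|}\le Cs_e$. Taylor expansion at $w_e=0$ therefore bounds each difference by $Cs_e$ times the expectation of the last displayed bound at $w_e=0$.

The weight $w_e$ is independent of the others, and $|w_e|\le1$ with probability at least $1/2$. We may thus restore its actual value at the cost of a constant factor. Now (13) yields
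$$\Big|\frac{d}{d\tau}\mathbb E\Psi\Big|\le(\log N)^CM^2k^{-4/3}\longrightarrow0.$$
This completes the proof of Theorem 2(c). ∎
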